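# BERGER'S PHENOMENON FOR GENERAL ESTIMATORS UNDER QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

An estimator $\delta$ is used separately in $p$ independent copies of a problem, and the loss is $\sum v(\theta_i)|a_i-\psi(\theta_i)|^2$. For models with positive densities which satisfy certain exponential bounds, we give a necessary and sufficient condition for some $v$ and $p$ to make the combined estimator inadmissible. The condition refers to one copy only and applies to every $\delta$ with finite risk.

Suppose also that $\delta$ is admissible, satisfies subexponential growth conditions, and can be improved by subexponentially small amounts both on large parameter sets and near infinity. Then each of $2,3,\dots,\infty$ is the critical dimension for some $v$. With a separate weight for each copy, every hereditary pattern of admissible subcollections occurs.

An admissible estimator of a normal mean vector, of at most exponential growth, stays admissible for all $v$ and $p$ if and only if $\liminf_{r\to\infty}r^{-1}\max_{|x|\le r}|\delta(x)|=0$. For $p\ge2$ gamma scale parameters with shape $\alpha$, the estimator $c(x+x_0)$, with $c,x_0>0$, stays admissible for all $v$ if and only if $c\le 1/(p\alpha+1)$.

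*AMS subject classification.* Primary 62C15; secondary 62C10, 62F10.

*Key words and phrases.* Admissibility, simultaneous estimation, weighted loss, critical dimension.

## 1. Introduction

Let $X_1,\dots,X_p$ be independent, with $X_i\sim P_{\theta_i}$. Let $\delta$ estimate $\psi(\theta)\in R^m$ from one observation, and put $\delta^p(x)=(\delta(x_1),\dots,\delta(x_p))$. The loss is

$$\sum_{i=1}^p v(\theta_i)\,|a_i-\psi(\theta_i)|^2,\qquad v>0. \tag{1}$$

If $\delta^p$ is inadmissible, so is $\delta^{p+1}$. The *critical dimension* $p(v)\le\infty$ is the least $p$ for which $\delta^p$ is inadmissible.

The weight $v$ does not affect admissibility when $p=1$. Berger (1980) found that for the standard estimator of gamma scale parameters it nevertheless decides whether $p(v)$ is 2 or 3. Brown (1980) showed that for the usual estimator of normal means $p(v)$ can be any integer from 2 upward, or infinite. He suggested that these examples belong to a pattern common to many simultaneous estimation problems.

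We make that suggestion precise by asking two questions. Which estimators, in which models, can lose their admissibility through the choice of $v$? Which critical dimensions can then arise? The first question concerns the number

$$p^*=\min_v p(v).$$

*Results.* Sections 2 and 3 treat models satisfying the exponential bounds (2)–(4) below. They assume no invariance, differentiability or exponential family structure.

Theorem 1 shows that $p^*$ is finite exactly when the best uniform improvement on $\delta$, over parameters of size at most $t$, decays no faster than exponentially in $t$. Theorem 2 shows that, under subexponential conditions on an admissible $\delta$, all the critical dimensions of Brown's example occur. If the copies may have different weights, the only constraint is that a collection containing an inadmissible subcollection is inadmissible.

Section 4 evaluates these conditions for normal means. Among admissible estimators of at most exponential growth, $p^*$ is finite precisely for those which grow at least linearly. These include the Bayes rule of every nondegenerate normal prior. Every admissible estimator with $\delta(x)-x=o(|x|)$ has all the critical dimensions $2,3,\dots,\infty$. Section 5 finds the exact threshold for affine estimators with positive coefficients in Berger's gamma problem.

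*Earlier work.* The closest results are those of Berger (1980) and Brown (1980). DasGupta (1986) extended Berger's improvements to a large class of weighted losses, and Farrell, Klonecki and Zontek (1989) found the admissible linear estimators of gamma scales under a quadratic loss. Brown (1975) studied unspecified weights which are constant in $\theta$.

For a fixed loss there are the diffusion criterion of Brown (1971), its heuristic extension in Brown (1979), and the sufficient conditions of Brown and Hwang (1982). Johnstone (2019) reviews Brown's work in this area. Gutmann (1982) proved that the Stein effect cannot occur with finite sample spaces, and Gutmann (1984) studied procedures which stay admissible beside any admissible partner. We know of no earlier result which decides, for a general estimator, whether a weight producing inadmissibility exists.

Our admissibility arguments are forms of the method of Blyth (1951), and Lemma 1 is the standard duality behind Stein (1955). The main new tool is the construction in Lemma 3, which needs neither a differential inequality nor an unbiased estimate of risk.

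## 2. The criterion

Let $P_\theta$, $\theta\in\Theta$, have jointly measurable densities $f_\theta>0$ relative to a $\sigma$-finite measure. Let $\delta$ have finite risk $R(\theta,\delta)=E_\theta|\delta-\psi(\theta)|^2$. The *gain* of another estimator $d$ is

$$h_d(\theta)=R(\theta,\delta)-R(\theta,d).$$

Fix a measurable function $s:\Theta\to[1,\infty)$, the *size* of the parameter. Write $K_t=\{s\le t\}$, and consider only those $t$ for which this set is nonempty. Assume that there are a statistic $S\ge0$, a measurable function $g>0$ and a constant $L\ge1$ such that

$$E_\theta e^{-S}\le e^{-s(\theta)},\qquad E_\theta e^{S/L}\le e^{s(\theta)}, \tag{2}$$

$$f_\theta(x)\ge g(x)e^{-Ls(\theta)}, \tag{3}$$

$$|\psi(\theta)|^2\le e^{Ls(\theta)}. \tag{4}$$

Condition (2) says that the data reveal the size up to a constant factor, with exponentially small error. Condition (3) says that the error cannot be of a smaller order. For normal means the size is of order $1+|\theta|^2$.

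A *weight* is a positive measurable function $v$ with $\log v$ bounded on each $K_t$. Define

$$\Delta(t)=\sup_d\inf_{K_t}h_d,\qquad B(t)=1+\sup_{K_t}|\psi|^2,\qquad \kappa=\limsup_{t\to\infty}\frac1t\log\frac{B(t)}{\Delta(t)}. \tag{5}$$

The function $\Delta$ is finite, nonnegative and nonincreasing. Hence $0\le\kappa\le\infty$, and $\kappa$ bounds the exponential growth rates of both $B$ and $1/\Delta$.

**THEOREM 1.** *Under* (2)–(4),

$$\kappa/L-1\le p^*\le 144L\kappa+2. \tag{6}$$

*Thus $\delta^p$ is inadmissible for some weight and some $p$ if and only if there is a $C$ with $\Delta(t)\ge e^{-Ct}$ for all large $t$. If $\kappa=0$, dimension two suffices.*

The lower bound remains true if the coordinates have different weights $v_1,\dots,v_p$, and we state the lemmas in that generality. By Jensen's inequality it does not matter whether randomized estimators are allowed. Projecting $d$ onto the ball $\{|a|^2\le B(t)\}$ does not decrease its gain on $K_t$. For a finite measure $\mu$ put

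$$J(\mu)=\sup_d\int h_d\,d\mu .$$

**LEMMA 1.** *Let $\omega>0$ on $K_t$, and let $\eta>\sup_d\inf_{K_t}h_d/\omega$. There is a finitely supported measure $\mu$ on $K_t$ with $\int\omega\,d\mu=1$ and $J(\mu)\le\eta$.*

PROOF. It suffices to consider estimators with $|d|^2\le B(t)$. They form a weak\* compact convex subset of $L^\infty$, on which each $h_d(\theta)$ is concave and upper semicontinuous. The closed sets $\{d:h_d(\theta)\ge\eta\omega(\theta)\}$, $\theta\in K_t$, have empty intersection. So do those indexed by some finite $F\subset K_t$.

Separate the point $\eta\omega|_F$ from the convex set $\{y\in R^F:y\le h_d|_F\text{ for some }d\}$. The separating vector is nonnegative, and after normalization it is the required $\mu$. □

**LEMMA 2.** *Suppose that $\delta^p$ is inadmissible for weights $v_1,\dots,v_p$. There is a $c>0$ such that, for every $t$ and every finitely supported $\mu\ne0$,*

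$$J(\mu)\ge c\,e^{-pLt}\mu(K_t)\min_j\left(\frac{\nu_j(K_t)}{\nu_j(\Theta)}\right)^{p-1},\qquad d\nu_j=\frac{d\mu}{v_j}. \tag{7}$$

PROOF. Let $\delta^p+2\gamma$ dominate $\delta^p$. Let $I\neq\emptyset$ be the set of $i$ for which $\gamma_i$ is not almost everywhere zero, and let $H_i(\theta)$ be the gain of $\delta(X_i)+\gamma_i(X)$ in coordinate $i$. The gain of $\delta(X_i)+2\gamma_i(X)$ is $2H_i-2E_\theta|\gamma_i|^2$. Therefore

$$\sum_{i\in I}v_i(\theta_i)H_i(\theta)\ge\sum_{i\in I}v_i(\theta_i)E_\theta|\gamma_i|^2 .$$

By (3), $E_\theta|\gamma_i|^2\ge ce^{-pLt}$ for $\theta\in K_t^p$ and $i\in I$. Conditioning on the other observations shows that $\int H_i\,\mu(d\theta_i)\le J(\mu)$. Integration against $\nu_1\times\dots\times\nu_p$ now gives

$$\sum_{i\in I}J(\mu)\prod_{j\ne i}\nu_j(\Theta)\ge\sum_{i\in I}ce^{-pLt}\mu(K_t)\prod_{j\ne i}\nu_j(K_t).$$

The inequality must hold termwise for at least one $i$, and (7) follows. □

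PROOF OF THE LOWER BOUND. Suppose that $\delta^p$ is inadmissible. Apply (7) to the probability measures given by Lemma 1 with $\omega=1$. This yields $\Delta(t)\ge ce^{-pLt}$. By (4), $\kappa\le(p+1)L$. □

*The idea of the converse.* One coordinate can gain on $K_t$ at the price of a deficit outside $K_t$. If the weight is small there, the deficit is discounted. Another coordinate can then cover it, and leaves a smaller deficit of its own. We continue indefinitely, so that the deficit disappears. This is possible if the discounts keep pace with the decay of $\Delta$. A coordinate must locate the deficits of the others from their observations, and the functions $\chi_n$ below serve that purpose.

Choose *levels* $u_0,u_1,\dots$ with $u_0\ge1$ and $u_{n+1}\ge2u_n$. Put $b=1/(12L)$ and

$$N=\min\{n\ge0:S\le u_{n+1}/2\},\qquad \chi_n=\exp(-b\,u_{\max(N,n)}),\qquad \tau_n(\theta)=E_\theta\chi_n .$$

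Write $\tau=\tau_0$. Then $0<\tau_n\le\tau\le1$ and $\chi_n\le e^{-bu_n}$. We need two further facts:

$$\tau_n\ge e^{-s/4}\quad\text{and}\quad\tau\le2\tau_n\qquad\text{where } s>u_n, \tag{8}$$

$$\tau\ge\tfrac12e^{-bu_n}\qquad\text{where } s\le u_{n+1}/(4L). \tag{9}$$

To prove them, note that (2) gives $E_\theta S\le Ls$, and that $u_{\max(N,n)}\le u_n+2S$. If $s>u_n$, Jensen's inequality gives $\tau_n\ge e^{-3bLs}=e^{-s/4}$, and then

$$\tau-\tau_n\le P_\theta(S\le u_n/2)\le e^{u_n/2-s}\le\tau_n .$$

If $s\le u_{n+1}/(4L)$, Markov's inequality gives $P_\theta(N\le n)\ge\frac12$, which implies (9).

Start every coordinate at level $u_0$. A *move* takes one coordinate $i$ to a higher level $u_n$. It consists of an estimator $d$ and a *cost* $\Lambda>0$ such that

$$\Lambda v_ih_d\ge\tau\ \text{ on }K_{u_n},\qquad \Lambda v_ih_d\ge-\tau\ \text{ off }K_{u_n}. \tag{10}$$

A *round* is a string of at most $2p$ moves in which every coordinate moves at least once. For each move, let $\sigma$ be the sum of the current levels of the other $p-1$ coordinates.

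**LEMMA 3.** *Let $p\ge2$ and $\beta<1$. Suppose that there is an infinite sequence of rounds in which every move satisfies*

$$\log\Lambda\le\beta b\sigma. \tag{11}$$

*Then some estimator has strictly smaller weighted risk than $\delta^p$ at every parameter point.*

PROOF. Suppose that move $r$ takes coordinate $i$ from $u_{n'}$ to $u_n$, using $d_r$ and $\Lambda_r$, while each $j\ne i$ is at level $u_{n_j}$. By (8) and (10),

$$\Lambda_rv_ih_{d_r}\ge\tau_{n'}-4\tau_n\quad\text{on all of }\Theta .$$

For every such move, let coordinate $i$ use $d_r(X_i)$ with probability

$$c\,4^{r-1}\Lambda_r\prod_{j\ne i}\chi_{n_j}(X_j)\le c\,4^re^{-(1-\beta)b\sigma}.$$

With the remaining probability it uses $\delta(X_i)$. In round $l$ we have $r\le2pl$ and $\sigma\ge2^{l-1}$. The probabilities therefore sum to at most one if $c>0$ is small.

Let $\Pi_r=4^r\prod_j\tau_{n_j}(\theta_j)$, with the levels taken after move $r$. By independence, the contribution of move $r$ to the weighted gain is at least

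$$c\,4^{r-1}\bigl(\tau_{n'}(\theta_i)-4\tau_n(\theta_i)\bigr)\prod_{j\ne i}\tau_{n_j}(\theta_j)=c(\Pi_{r-1}-\Pi_r).$$

The contributions may be added, since $h_{d_r}\le R(\cdot,\delta)$ makes their positive parts summable. The levels at least double in each round, so $\Pi_r\to0$. The total gain is thus at least $c\Pi_0>0$. □

PROOF OF THE UPPER BOUND. Let $p-1>144L\kappa$, and choose $a>\kappa$ with $12a<b(p-1)$. Take $u_n=2^nu_0$, with $u_0$ so large that $\Delta(t)>e^{-at}$ and $4B(t)\le e^{at}$ for $t\ge u_0$. Set

$$v=\tau e^{-4as}.$$

By (9) this is a weight.

Choose $d$ with $|d|^2\le B(2u_n)$ and $h_d\ge e^{-2au_n}$ on $K_{2u_n}$. Outside that set, $h_d\ge-4B(s)\ge-e^{as}$. Let $\Lambda=e^{6au_n}$. Then $\Lambda vh_d\ge\tau$ on $K_{u_n}$, and $\Lambda vh_d\ge0$ on $K_{2u_n}$. Elsewhere $\Lambda vh_d\ge-\tau e^{6au_n-3as}\ge-\tau$. So (10) holds.

In round $n$, move the coordinates in turn to $u_n$. Each move has $\log\Lambda=12au_{n-1}$ and $\sigma\ge(p-1)u_{n-1}$. Lemma 3 applies, and (6) follows. □

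## 3. The possible critical dimensions

We add two assumptions. The first is a moment bound:

$$\log\Bigl(1+\sup_{K_t}E_\theta|\delta-\psi(\theta)|^4\Bigr)=o(t). \tag{12}$$

The second says that $\delta$ can be improved near infinity at some price on a set of bounded size. For each $\varepsilon>0$ there must be an estimator $d$ and constants $C,t_0$ with

$$h_d\ge e^{-\varepsilon s}-C1_{K_{t_0}}. \tag{13}$$

**THEOREM 2.** *Assume* (2)–(4), (12) *and* (13). *Suppose that $\delta$ is admissible and $\kappa=0$.*

(a) *For each $k\in\{2,3,\dots,\infty\}$ there is a weight $v$ with $p(v)=k$.*

(b) *Let $\mathcal F$ be a family of nonempty subsets of $\{1,\dots,P\}$ which contains the singletons and all nonempty subsets of its members. There are weights $v_1,\dots,v_P$ such that, for every nonempty $A\subset\{1,\dots,P\}$, the estimator $(\delta(X_i))_{i\in A}$ is admissible in the problem formed by the copies in $A$ if and only if $A\in\mathcal F$.*

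PROOF. *A test for admissibility.* Fix $\varepsilon>0$ and put

$$\eta(T)=\sup_d\inf_{K_T}e^{\varepsilon s}h_d\ \ge\ \Delta(T). \tag{14}$$

This function decreases to zero. If it did not, there would be a $c>0$ and estimators $d_n$ with gain at least $ce^{-\varepsilon s}$ on $K_n$. They are bounded in $L^2(P_{\theta_0})$ for a fixed $\theta_0$, so suitable convex combinations of their tails converge almost everywhere. By concavity and Fatou's lemma the limit would dominate $\delta$.

Lemma 1 gives $\mu_T$ on $K_T$ with $\int e^{-\varepsilon s}d\mu_T=1$ and $J(\mu_T)\le2\eta(T)$. By (13), $J(\mu_T)\ge1-C\mu_T(K_{t_0})$. Hence $\mu_T(K_{t_0})$ is bounded away from zero for large $T$. Also $\int d\mu_T/v_i\le\sup_{K_T}e^{\varepsilon s}/v_i$. Lemma 2, with $t=t_0$, now shows that $\delta^p$ is admissible whenever

$$\liminf_{T\to\infty}\ \eta(T)\Bigl(\max_i\sup_{K_T}e^{\varepsilon s}/v_i\Bigr)^{p-1}=0. \tag{15}$$

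The weight $v=e^{\varepsilon s}$ therefore settles the case $k=\infty$.

*The weights.* Let $k$ be finite in (a), and put $k=P+1$ in (b). Take

$$\lambda=32L^2,\qquad \varepsilon=\frac{b}{3k\lambda^2}.$$

Then $\varepsilon<1/8$ and $16L\varepsilon\le b/(192k)$. Define $t(T)$ by

$$\eta(T)=\exp\bigl(-(k-\tfrac32)\,b\,t(T)\bigr).$$

We have $t(T)\to\infty$. Since $\kappa=0$, (14) gives $t(T)/T\to0$.

Choose $T_1<T_2<\cdots$ so that the numbers $t_j=t(T_j)$ satisfy $T_j>k\lambda^2t_j$ and $t_{j+1}\ge\lambda T_j$. Take $T_1$ so large that the estimates below, each valid for all large arguments, hold from the start. Insert geometric progressions between these numbers to obtain levels $u_0=t_1,u_1,\dots$ which include every $t_j$ and $T_j$ and satisfy

$$\lambda\le u_{n+1}/u_n\le\lambda^2 .$$

Call $\{8Lt_j<s\le T_j\}$ the $j$th *barrier*, and assign it to a set $F_j$ of coordinates. In (a), $F_j$ consists of all coordinates. In (b), $F_j$ runs through $\mathcal F$ and takes each value infinitely often. Define

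$$v_i=e^{\varepsilon s}\ \text{ on the barriers assigned to } i,\qquad v_i=\tau e^{-\varepsilon s}\ \text{ elsewhere}. \tag{16}$$

In (a) all the $v_i$ coincide. In both cases $v_i\ge\tau e^{-\varepsilon s}$ everywhere.

*Admissibility.* By (9), $\tau\ge\frac12e^{-bt_j}$ on $K_{8Lt_j}$. So for $i\in F_j$,

$$\sup_{K_{T_j}}e^{\varepsilon s}/v_i\le2e^{(b+16L\varepsilon)t_j}.$$

Now $(k-2)(b+16L\varepsilon)<(k-\frac32)b$. By (15), any collection of at most $k-1$ coordinates contained in infinitely many $F_j$ is admissible. This proves the admissibility assertions in (a) and (b).

*Two kinds of move.* Let $U$ be large. Suppose that an estimator has gain at least $2\omega$ on $K_U$, where $\omega$ is a function with $\omega\ge e^{-U/4}$ there. Project the estimator onto $\{|a|^2\le B(U)\}$, and then replace it by $\delta$ on the event $\{S>2LU\}$.

On $K_U$ this event has probability at most $e^{-U}$. By (12) and the Cauchy–Schwarz inequality, the replacement lowers the gain there by at most $e^{-U/4}$. Off $K_U$ the new gain is at least $-4B(s)P_\theta(S\le2LU)$. By (2) and $\kappa=0$, the new gain $h$ satisfies

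$$h\ge\omega\ \text{ on }K_U,\qquad h\ge-e^{\varepsilon s/4}\min(1,e^{2LU-s})\ \text{ off }K_U. \tag{17}$$

Suppose further that

$$\Lambda\le e^{3\varepsilon U/4},\quad\text{and no barrier assigned to } i \text{ meets }\{U<s\le4LU\}. \tag{18}$$

Then $\Lambda v_ih\ge-\tau$ off $K_U$. Outside the barriers this is immediate from (16)–(18). On a barrier $s>4LU$, so by (8),

$$\Lambda v_ih\ge-e^{2\varepsilon s-s/2}\ge-e^{-s/4}\ge-\tau .$$

An *ordinary move* takes coordinate $i$ to any level $u$ which lies in no interval $(t_j,T_j]$ with $i\in F_j$. Use $U=2u$ and $\omega=e^{-\varepsilon u/2}$, as $\kappa=0$ permits, and let

$$\log\Lambda=\tfrac32\varepsilon u. \tag{19}$$

Then (18) holds, and $\Lambda v_ih\ge\tau$ on $K_u$. So (10) holds.

A *crossing* takes a coordinate $i\in F_j$ to level $T_j$. Use $U=T_j$ and $\omega=\frac14\eta(T_j)e^{-\varepsilon s}$, as (14) permits, and let $\Lambda=4e^{16L\varepsilon t_j}/\eta(T_j)$. Then

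$$\log\Lambda\le(k-\tfrac54)bt_j\le\tfrac34\varepsilon T_j, \tag{20}$$

and (18) holds. On $K_{8Lt_j}$ we have $\Lambda v_ih\ge\tau e^{16L\varepsilon t_j-2\varepsilon s}\ge\tau$. On the $j$th barrier $\Lambda v_ih\ge1\ge\tau$. Again (10) holds.

*Inadmissibility.* We apply Lemma 3 with $\beta=(k-\frac54)/(k-1)$, which lies in $[\frac34,1)$. An ordinary move from $u_{n-1}$ to $u_n$ has $\log\Lambda\le\frac12bu_{n-1}$. So all coordinates can advance together, one level per round, except through an interval $(t_j,T_j]$ whose barrier is assigned to one of them. It remains to pass from $t_j$ to $T_j$ in that case.

In (a) take $p=k$, and let the coordinates cross in turn. Here $\sigma\ge(k-1)t_j$, so (20) gives (11).

In (b) let $A\notin\mathcal F$, and suppose that $A$ meets $F_j$. Since $A\not\subset F_j$, we can make the following round.

1. Move one coordinate of $A\setminus F_j$ to the first level $t'\ge kt_j$. Here $t'\le k\lambda^2t_j<T_j$, so $\log\Lambda\le\frac12bt_j\le\frac12b\sigma$.
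2. Let one coordinate of $A\cap F_j$ cross. Here $\sigma\ge kt_j$, and (20) gives (11).
3. Take all remaining coordinates, including the first, to $T_j$ by crossings or ordinary moves. Here $\sigma\ge T_j$ and $\log\Lambda\le\frac12bT_j$.

Lemma 3 now gives the inadmissibility assertions. □

*Interpretation.* With one observation, the improvement available on $K_{T_j}$ is of order $\eta(T_j)$. The weight (16) lets each additional coordinate reduce the improvement required by a factor of about $e^{-bt_j}$, and no more. We chose $t_j$ so that $k-1$ additional coordinates are enough and $k-2$ are not.

## 4. Normal means and other location parameters

Let $X\sim N_m(\theta,I)$ and $\psi(\theta)=\theta$. Direct calculation gives (2)–(4), with $s=1+|\theta|^2/4$, $S=1+|x|^2/2$ and $L$ large.

By Brown (1971, Theorem 3.1.1), an admissible $\delta$ agrees almost everywhere with the posterior mean for a measure $\pi$ whose marginal density $\hat\pi$ is finite everywhere. We use this version. Thus

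$$\delta(x)=x+\nabla\log\hat\pi(x)=\nabla Q(x),\qquad Q(x)=\log\int e^{\theta\cdot x-|\theta|^2/2}\,\pi(d\theta),$$

and $Q$ is convex. Put $M(r)=\max_{|x|\le r}|\delta(x)|$.

**THEOREM 3.** *Let $\delta$ be an admissible estimator of a normal mean vector, with $|\delta(x)|\le Ce^{C|x|}$ for some $C$.*

(a) *The estimator $\delta^p$ is admissible for every weight and every $p$ if and only if $\liminf_{r\to\infty}M(r)/r=0$.*

(b) *If $\delta(x)-x=o(|x|)$, both conclusions of Theorem 2 hold.*

PROOF. (a) Suppose that $M(r)\ge cr$ for some $c>0$ and all large $r$. Given a large $\rho$, choose $x_1$ with $|x_1|\le2(\rho+1)/c$ and $|\delta(x_1)|\ge2(\rho+1)$. Let $D$ be the unit ball centered at $x_1+3\delta(x_1)/|\delta(x_1)|$. For $x\in D$, convexity of $Q$ gives

$$4|\delta(x)|\ge\delta(x)\cdot(x-x_1)\ge\delta(x_1)\cdot(x-x_1)\ge2|\delta(x_1)|.$$

So $|\delta|\ge\rho+1$ on $D$. Let $d$ be the projection of $\delta$ onto the ball of radius $\rho$. For $|\theta|\le\rho$,

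$$h_d(\theta)\ge E_\theta|\delta-d|^2\ge P_\theta(D)\ge e^{-C'\rho^2}.$$

Hence $\kappa<\infty$, and $p^*<\infty$ by Theorem 1.

Now suppose that the lower limit is zero. Fix $0<\varepsilon\le1/(20\sqrt m)$, and let $r\to\infty$ through values with $M(r)\le\varepsilon r$. For $|x|\le r/2$ and any unit vector $e$,

$$E\bigl[e^{r\,e\cdot\theta/2}\mid x\bigr]=e^{Q(x+re/2)-Q(x)}\le e^{\varepsilon r^2/2}.$$

With $\rho=2\sqrt m\,\varepsilon r$, it follows that

$$P(|\theta|>\rho\mid x)\le2me^{-\varepsilon r^2/2},\qquad E(|\theta|^2\mid x)=O(r^2).$$

Let $\mu$ be $\pi$ conditioned on $|\theta|\le\rho$, and let $\delta_\mu$ be its Bayes rule. By the Cauchy–Schwarz inequality, uniformly for $|x|\le r/2$,

$$|\delta_\mu(x)-\delta(x)|^2=\frac{\bigl|E[(\theta-\delta(x))1_{|\theta|>\rho}\mid x]\bigr|^2}{P(|\theta|\le\rho\mid x)^2}=O(r^2e^{-\varepsilon r^2/2}).$$

Also $|\delta_\mu|\le\rho\le r/4$. The growth bound on $\delta$ and the normal tail give, for large $r$ and $|\theta|\le\rho$,

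$$E_\theta\bigl[|\delta_\mu-\delta|^2;\,|X|>r/2\bigr]\le e^{-r^2/40}\le e^{-\varepsilon r^2/2}.$$

Consequently

$$\Delta(1+m\varepsilon^2r^2)\le J(\mu)=\int E_\theta|\delta_\mu-\delta|^2\,d\mu=O(r^2e^{-\varepsilon r^2/2}).$$

So $\kappa\ge1/(2m\varepsilon)$. Since $\varepsilon$ is arbitrary, $\kappa=\infty$ and $p^*=\infty$.

(b) Condition (12) is clear. For the functions $\gamma$ used below, the identity of Stein (1981) gives

$$h_{\delta+\gamma}(\theta)=-E_\theta\bigl[2\operatorname{div}\gamma+2\gamma\cdot\nabla\log\hat\pi+|\gamma|^2\bigr]. \tag{21}$$

For $\gamma=-ax/\hat\pi(x)$ this equals

$$2ma\,E_\theta\hat\pi^{-1}-a^2E_\theta(|X|^2\hat\pi^{-2}).$$

The hypothesis implies $\log\hat\pi(x)=o(|x|^2)$. So, uniformly on $K_t$, the first expectation is at least $e^{-o(t)}$ and the second is at most $e^{o(t)}$. Optimizing over $a$ shows that $\kappa=0$.

Next take $\gamma=xe^{-a|x|^2/2}$, with $0<a<\min(1,\varepsilon/2)$. The negative of the bracket in (21) is $(2a+o(1))|x|^2e^{-a|x|^2/2}$ as $|x|\to\infty$. It is therefore at least $e^{-a|x|^2/2}-C'1_{|x|\le C'}$ for some $C'$. The expectation of this lower bound is bounded, and it exceeds $e^{-\varepsilon s}$ for large $|\theta|$. This proves (13). □

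For instance, if $\int e^{a|\theta|^2}d\pi<\infty$ for every $a$, then $Q(x)=o(|x|^2)$. Convexity gives $\delta(x)=o(|x|)$, and no weight can make $\delta^p$ inadmissible. Conjugate priors behave differently, and for them the improvement can be written down.

**EXAMPLE 1.** Let $m=1$ and $\delta(x)=cx$, with $2/(1+\sqrt p)<c\le1$. Then $\delta^p$ is inadmissible for a weight of the form $(1+\theta^2)^{-1}e^{-a\theta^2}$. In particular, two copies of this proper Bayes rule can be inadmissible whenever $0.83\le c<1$.

PROOF. We use the following elementary inequalities. If $z\ge0$, $U=\min(1,z)$ and $1\le q\le2$, then

$$|U-z|\le z^q,\qquad U^2\le z^q. \tag{22}$$

The hypothesis says that $(1-c)/c^2<(p-1)/4$. Choose $A\in(1-c,1)$ with $A/(1-A)^2<(p-1)/4$, and put

$$Z_i=\exp\tfrac12\Bigl(AX_i^2-\sum_{j\ne i}X_j^2\Bigr),\qquad \delta_i'=cX_i-X_i\min(1,\varepsilon Z_i).$$

For $1\le q<1/A$,

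$$E_\theta Z_i^q=C_q\exp\tfrac12\Bigl(a_q\theta_i^2-b_q\sum_{j\ne i}\theta_j^2\Bigr),\qquad a_q=\frac{qA}{1-qA},\quad b_q=\frac q{1+q}.$$

Comparing derivatives at $q=1$, we may fix $q\in(1,2]$ with $qA<1$ and $a_q-a_1\le(p-1)(b_q-b_1)$. Further,

$$E_\theta[Z_iX_i(cX_i-\theta_i)]=\Bigl(\frac c{1-A}+\frac{c-1+A}{(1-A)^2}\,\theta_i^2\Bigr)E_\theta Z_i .$$

By (22), the gain in coordinate $i$ is at least

$$(1+\theta_i^2)(c_1\varepsilon E_\theta Z_i-c_2\varepsilon^qE_\theta Z_i^q),\qquad c_1,c_2>0.$$

Take $a=(a_q+b_q)/2$ in the weight. Then $v(\theta_i)(1+\theta_i^2)E_\theta Z_i^q$ does not depend on $i$. For an index with smallest $|\theta_i|$, we have $E_\theta Z_i/E_\theta Z_i^q\ge C_1/C_q$. The weighted gain is therefore positive everywhere when $\varepsilon$ is small. □

**EXAMPLE 2.** Let $X=\theta+Y$ be real, where $Y$ has mean zero, variance $\sigma^2$ and a density satisfying

$$C^{-1}e^{-C|y|^a}\le f(y)\le Ce^{-|y|^a/C}$$

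for some $a,C>0$. The Laplace and logistic laws are included. Both conclusions of Theorem 2 hold for $\delta(x)=x$ and $\psi(\theta)=\theta$.

PROOF. Take $S=C'+|x|^a/(2C)$ and $s=1+2^{-a}|\theta|^a/(2C)$, with $C'$ large. Conditions (2)–(4) follow from $|y+z|^a\le2^a(|y|^a+|z|^a)$. The fourth moment is constant, which gives (12). The estimator is admissible by Stein (1959), for which a finite third absolute moment suffices.

The estimator $\rho^2x/(\rho^2+\sigma^2)$ has gain at least $\sigma^4/(\rho^2+\sigma^2)$ on $|\theta|\le\rho$. So $\kappa=0$. Finally, a Taylor expansion on $\{|Y|\le|\theta|/2\}$ shows that $x+\sigma^2x/(1+x^2)$ has gain $\sigma^4\theta^{-2}+O(|\theta|^{-3})$. Its gain is also bounded, so (13) holds. □

## 5. Berger's gamma problem

Here a direct argument gives the exact threshold. Let $X_i$ have density $\theta_i^\alpha x^{\alpha-1}e^{-\theta_ix}/\Gamma(\alpha)$, and let the loss be $\sum v(\theta_i)(1-a_i\theta_i)^2$. A weight is now a positive measurable function whose logarithm is bounded on compact subsets of $(0,\infty)$.

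**THEOREM 4.** *Let $p\ge2$ and $\delta(x)=c(x+x_0)$, with $c,x_0>0$. Then $\delta^p$ is admissible for every weight if and only if*

$$c\le\frac1{p\alpha+1}.$$

*For larger $c$ it is inadmissible when $v$ is a suitable positive power of $\theta$.*

PROOF. Put $r=1/c-\alpha-1$. The condition is then $r\ge(p-1)\alpha$.

Suppose first that $r<(p-1)\alpha$. Choose $\beta>0$ and $q\in(1,2]$ with $(p-1)\beta>r$ and $q\beta<\alpha$. We use a correction built from the geometric mean, a device due to DasGupta (1986):

$$\delta_i'=\delta(X_i)-cX_iU_i,\qquad U_i=\min\Bigl(1,\ \varepsilon\prod_{j\ne i}(X_i/X_j)^\beta\Bigr).$$

Let $G_i=\theta_iX_i$ and $z_i=\prod_{j\ne i}(\theta_j/\theta_i)^\beta$. By (22), the gain in coordinate $i$ is at least

$$E\bigl[2cG_iU_i(cG_i-1)-c^2G_i^2U_i^2\bigr]\ge c_1\varepsilon z_i-c_2(\varepsilon z_i)^q .$$

Here $c_1>0$ because $c(\alpha+1+(p-1)\beta)>1$, and $c_2<\infty$ because $q\beta<\alpha$.

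Take $v(\theta)=\theta^{p\beta q}$. Then $v(\theta_i)z_i^q$ does not depend on $i$. Since $\prod z_i=1$, we have $\sum z_i^{1-q}\ge p$. The weighted gain is positive everywhere when $\varepsilon$ is small.

PROOF OF CONVERSE. Let $r\ge(p-1)\alpha$. Then $\delta$ is Bayes for the probability law $\pi$ with density proportional to $\theta^{r-1}e^{-x_0\theta}$. Let $I_n=[1/n,D\log n]$, with $D$ so large that $\pi(\theta>D\log n)=o(n^{-r})$. Let $\mu_n$ be the restriction of $\pi$ to $I_n$, let $\delta+e_n$ be its Bayes rule, and put $g_n(x)=\int\theta^2f_\theta(x)\,d\mu_n$. We first show that, for every measurable $V$,

$$\int_Ve_n^2g_n\,dx\le C\,P_\pi(X\in V,\ \theta\notin I_n)=O(n^{-r}). \tag{23}$$

Given $x$, the variable $W=\theta(x+x_0)$ is standard gamma with shape $\alpha+r$, and $E[W(1-cW)]=0$. The integrand in (23) is the marginal density of $X$ multiplied by

$$\frac{\bigl(E[W(1-cW)1_{I_n}(\theta)\mid x]\bigr)^2}{E[W^21_{I_n}(\theta)\mid x]}.$$

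If $P(\theta\notin I_n\mid x)\le\frac12$, the denominator is bounded below. The numerator is then at most $CP(\theta\notin I_n\mid x)$, by the Cauchy–Schwarz inequality on the complement of $I_n$. In the other case the ratio is at most $E(1-cW)^2$. This proves (23).

Consider a correction $\gamma(x,y)$ to one coordinate, not almost everywhere zero. Here $y$ denotes the other observations, with parameters $\xi$. Its gain, integrated against $\mu_n$, is

$$2\langle\gamma,e_n\rangle-\|\gamma\|^2, \tag{24}$$

computed in $L^2(g_n(x)\,dx\,P_\xi(dy))$ and read as $-\infty$ if $\|\gamma\|=\infty$.

We claim that for all large $n$, (24) is negative for every $\xi\in I_n^{p-1}$. The theorem follows from this claim. Indeed, any competitor which is not almost everywhere equal to $\delta^p$ then has a weighted gain with negative integral against $\prod\mu_n(d\theta_j)/v(\theta_j)$.

Suppose instead that (24) is nonnegative along a sequence $n\to\infty$, with $\xi=\xi(n)\in I_n^{p-1}$. Let $A$ be the set of $y$ for which $\gamma(\cdot,y)$ is not almost everywhere zero. By (23) and the Cauchy–Schwarz inequality,

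$$\|\gamma\|^2\le Cn^{-r}P_\xi(A). \tag{25}$$

Divide the positive orthant into cubes of side $\ell=\alpha/(4D)$. Among the cubes which meet $A$ in positive measure, only finitely many are minimal in the coordinatewise order (Dickson's lemma). Call their lower corners $y^1,\dots,y^H$. The gamma tail bound gives

$$P_\xi(A)\le\sum_lP_\xi(Y\ge y^l)\le C\sum_le^{-\xi\cdot y^l}\prod_je^{\ell\xi_j}.$$

The functions $g_n$ are positive and increase with $n$. Integration over the $l$th cube therefore gives

$$\|\gamma\|^2\ge c'e^{-\xi\cdot y^l}\prod_j\xi_j^\alpha e^{-\ell\xi_j}$$

for each $l$, with $c'>0$ independent of $n$. Combining these bounds with (25), we obtain

$$\prod_j(n\xi_j)^\alpha e^{-2\ell\xi_j}\le Cn^{(p-1)\alpha-r}.$$

A factor with $\xi_j\ge1$ is at least $n^{\alpha/2}$. A factor with $\xi_j\le1$ is at least $e^{-2\ell}(n\xi_j)^\alpha\ge e^{-2\ell}$. So we must have $r=(p-1)\alpha$, and each $n\xi_j$ must lie between 1 and a constant.

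It follows that $n^r$ times the density of $P_\xi$ is at most a constant multiple of $\prod y_j^{\alpha-1}$, and that its lower limit is at least a positive multiple of the same function. Write $g_\infty=\lim g_n$ and

$$\mathcal I_M=\int\!\!\int_{x>M}\gamma^2g_\infty(x)\prod_jy_j^{\alpha-1}\,dx\,dy .$$

By (25) and Fatou's lemma, $\mathcal I_0<\infty$ and $\liminf n^r\|\gamma\|^2>0$. Splitting the inner product at $x=M$ and using (23), we get

$$n^r|\langle\gamma,e_n\rangle|\le C\bigl(\mathcal I_0\,n^rP_\pi(X\le M,\ \theta\notin I_n)\bigr)^{1/2}+C\mathcal I_M^{1/2}.$$

For fixed $M$ the first term tends to zero, because $P_\theta(X\le M)\to0$ as $\theta\to0$. The second tends to zero as $M\to\infty$. Hence $n^r\langle\gamma,e_n\rangle\to0$, and (24) is eventually negative. This contradiction proves the claim. □

## 6. Concluding remarks

Under the conditions of Theorem 2, the model and the estimator place no restriction on the critical dimension beyond $p(v)\ge2$. This confirms, for a wide class of problems, the general pattern that Brown proposed.

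Theorem 1 shows where the pattern ends. However steep the weight, one coordinate learns about another only through noisy data, and the tails of the model limit what can be traded between them. The linear growth condition in Theorem 3 and the threshold $1/(p\alpha+1)$ in Theorem 4 both come from this limit.

Several matters are not settled here. The general theorems range over all weights and do not decide admissibility for a prescribed one. The weights (16) are discontinuous and are meant only to establish existence. The constants in (6) are crude, and we do not claim that the threshold in Example 1 is sharp. Finally, (2) and (3) cannot both hold for Poisson means which may approach zero, so that case needs a separate treatment.
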